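\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}_d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\m}{\bm{m}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\U}{\bm{U}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\smax}{\operatorname{max}_2}

\title{Minimax simulation of max-stable random vectors from their angular measure on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

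\begin{document}
\maketitle

\noindent Keywords: max-stable distributions; de Haan-LePage series; minimax lower bounds; exact simulation; Bernoulli factory

\begin{abstract}
The truncated de Haan-LePage series turns $n$ independent draws from the angular measure into an approximation of a max-stable random vector. We determine how well this can be done by an arbitrary procedure that knows the angular measure only through these draws. For angular measures on the unit simplex of $\R^d$, with $d\geq2$ fixed, the smallest worst-case error is of exact order $n^{-1}e^{-n/(d-1)}$ in the Kolmogorov and total variation distances. When the stability index exceeds $1$, the same holds up to a power of $n$ in the Wasserstein and smooth Wasserstein distances. The series misses the optimal Kolmogorov rate by an exponential factor, and we attain that rate with a new exact sampler. As $d\to\infty$, the smallest worst-case total variation error falls from $1$ to $0$ at $n\sim d\log d$. We also prove that the extremal functions algorithm has the smallest worst-case expected number of draws among all exact algorithms with the same access to the angular measure.
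\end{abstract}

\noindent Math Subject Classification: 60G70, 65C10, 60G55

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Max-stable distributions describe the joint extremes of random vectors, and many of their characteristics have to be evaluated by simulation. The usual starting point is the de Haan-LePage representation \cite{deHaan84,Resnick87}. It writes a max-stable vector of $\R^d$ with Fr\'echet marginals of index $\alpha$ as a coordinate-wise maximum
\[
\Z=\bigoplus_{i\geq1}(\U_i/T_i)^{1/\alpha},
\]
where $(T_i)$ is a Poisson process on the half-line and the \emph{marks} $\U_i$ are independent draws from the normalized angular measure. The first $n$ terms give an approximation $\Z_n$. We take the angular measure on the unit simplex. The law of $(T_i)$ then depends on $d$ alone, so the marks carry all the information about the dependence structure. Their number is the customary measure of the cost of a simulation \cite{DEO16,OS22}.

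Costac\`eque and Decreusefond \cite{CD25} bounded the error of $\Z_n$ by Stein's method. For $\alpha>1$, they obtained the rate $n^{-1}$ in Wasserstein distance and the rate $n^{-1-1/\alpha}$ in a smooth Wasserstein distance, uniformly in the angular measure. When $\Z$ has a bounded density, they deduced the rate $(\log n/n)^{2/3}$ in Kolmogorov distance. Their bounds on the distance between two max-stable laws have since been sharpened by Hashorva \cite{Hashorva25}. As for the series, the stopping rule of Schlather \cite{Schlather02} already implies a geometric rate: on the simplex, the worst-case Kolmogorov and total variation errors lie between $(1-1/d)^n$ and $d(1-1/d)^n$ (lemma \ref{series}). But the series is only one function of $n$ marks. To know how far such bounds can be improved, one has to find the error of the best function.

The same question arises for exact simulation. Dombry, Engelke and Oesting \cite{DEO16}, building on \cite{Schlather02,DM15}, gave two general algorithms. The spectral algorithm stops the series at a random time and reads at most $d(1+\log d)$ marks on average. The extremal functions algorithm uses size-biased marks and reads exactly $d$ of them on average. Oesting, Schlather and Zhou \cite{OSZ13} optimize the stopped series over spectral representations, and \cite{LBDM16} gives an efficient method for fields with a known Gaussian structure; see \cite{OS22} for a survey. We know of no earlier lower bound on the number of marks that applies to all algorithms.

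We consider all procedures that know $d$ and $\alpha$ but see the angular measure only through its marks, and we prove three results.
\begin{itemize}
\item[-] For fixed $d\geq2$, the smallest worst-case error achievable with $n$ marks is of order
\[
\frac1n\,e^{-n/(d-1)}
\]
in the Kolmogorov and total variation distances. For $\alpha>1$, this is also the rate in the two Wasserstein distances, up to a power of $n$ (theorem \ref{main}). Since $e^{-1/(d-1)}<1-1/d$, the series can be accelerated by an exponential factor in every dimension. For $d=2$ the optimal order is $e^{-n}/n$, against $2^{-n}$ for the series.
\item[-] Let $\xi$ be a standard exponential variable. Under complete dependence, the number of marks read by any exact procedure dominates $1+(d-1)\xi$ in the increasing convex order (theorem \ref{lowexact}). One exact procedure reads a number of marks stochastically smaller than $C_d+(d-1)\xi$ for every angular measure (theorem \ref{sampler}). The lower bound allows size-biased marks, so the extremal functions algorithm is exactly minimax for the expected cost.
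\item[-] As $d\to\infty$, the smallest worst-case total variation error falls from $1$ to $0$ at $n=d\log d+O(d\log\log d)$ (theorem \ref{cutoff}). Hence the factor $\log d$ between the two algorithms of \cite{DEO16} cannot be removed with ordinary marks.
\end{itemize}

Several tools are borrowed. The lower bounds in fixed dimension follow a run on which the procedure sees only one kind of mark, a standard device for Bernoulli factories \cite{KO94,NP05}. The construction uses the law of the extremal functions \cite{DE13} and Poisson thinning \cite{LS79}. It also needs coins with success probability $e^{-\lambda q}$, made from coins with unknown success probability $q$. The usual method \cite{BPR06} flips a Poisson number of coins. Ours flips a deterministic number when $q=0$, and was suggested by von Neumann's method for the exponential law \cite{vN51}.

Section 2 sets out the model and section 3 proves the lower bounds. Section 4 constructs the new sampler. Section 5 derives the optimal rates and the optimality of the two known algorithms.

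\section{Notations and preliminaries}

Throughout, $d\geq2$ and $\alpha>0$. Operations and inequalities between vectors $\x=(x^1,\dots,x^d)$ are coordinate-wise. We write $\max\x$ for the largest coordinate and $\smax\x$ for the second largest, counted with multiplicity. The canonical basis is $(\bm e_j)$, and $\bm1=(1,\dots,1)$.

Let $\Sp=\{\uu\in\R_+^d:\|\uu\|_1=1\}$, and let $\A$ be the set of measures $\nu$ on $\Sp$ such that
\begin{equation}\label{moment}
\int_{\Sp}u^j\dif\nu(\uu)=1,\qquad 1\leq j\leq d.
\end{equation}
These are the \emph{angular measures}. They all have mass $d$, and a \emph{mark} is a random vector $\U$ with law $\nu/d$. Let $T_1<T_2<\cdots$ be a Poisson process of rate $d$ and let $\U_1,\U_2,\dots$ be independent marks, independent of it. Then $\eta=\{(T_i,\U_i)\}$ is a Poisson process with intensity $\mathrm{d}t\otimes\nu$. Its restriction to $(0,L]\times\Sp$ is denoted by $\eta_L$. For a configuration $\phi$ in $(0,\infty)\times\Sp$, define $\m(\phi)$ by
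\[
\m^j(\phi)=\inf_{(t,\uu)\in\phi}t/u^j .
\]
We set $\X=\m(\eta)$ and $\Z=\X^{-1/\alpha}$. The law of $\Z$ is denoted by $\mathcal{MS}(\alpha,\nu)$, and every max-stable law with standard Fr\'echet marginals of index $\alpha$ has this form \cite[Proposition 5.11]{Resnick87}. We have
\begin{equation}\label{ell}
\prob(\X\geq\x)=e^{-\ell(\x)},\qquad \ell(\x)=\int_{\Sp}\max_j x^ju^j\dif\nu(\uu).
\end{equation}
By \eqref{moment}, for each $j$ the finite ratios $T_i/U_i^j$ form a Poisson process of rate $1$. In particular $X^j$ is standard exponential.

\begin{definition}
A \emph{sampler} reads independent marks one at a time, stops after $N$ of them, and returns a vector $\widehat\Z\in\R_+^d$. Its decisions and its output are measurable functions of the marks already read and of independent auxiliary randomness. Its rules may depend on $d$ and $\alpha$, but not on $\nu$. It has \emph{budget} $n$ if $N\leq n$. It is \emph{exact} if, for every $\nu\in\A$, $N$ is a.s.\ finite and $\widehat\Z\sim\mathcal{MS}(\alpha,\nu)$.

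A \emph{tilting sampler} has one more option: before each draw, it may choose an index $j$ and receive a vector with the size-biased law $u^j\dif\nu(\uu)$. Such a draw counts as one mark.
\end{definition}

For a class $\mathcal H$ of functions on $\R_+^d$, consider the distance $\sup_{h\in\mathcal H}|\E h(\widehat\Z)-\E h(\Z)|$. The indicators of the boxes $[\bm0,\bm z]$ give $\dist_{\mathrm K}$, and those of all Borel sets give $\dist_{\mathrm{TV}}$. The functions that are $1$-Lipschitz for $\|\cdot\|_1$ give $\dist_{\mathrm W}$. Requiring also that their partial derivatives be $1$-Lipschitz gives the smooth Wasserstein distance $\dist_{[2]}$ of \cite{CD25}. For each of these distances we set
\[
\varepsilon_\bullet(n,d)=\inf_{\text{samplers with budget }n}\ \sup_{\nu\in\A}\ \dist_\bullet(\widehat\Z,\Z).
\]
Clearly $\varepsilon_{\mathrm K}\leq\varepsilon_{\mathrm{TV}}$ and $\varepsilon_{[2]}\leq\varepsilon_{\mathrm W}$. The series $\Z_n=\bigoplus_{i\leq n}(\U_i/T_i)^{1/\alpha}$ is a sampler with budget $n$. The following elementary consequence of the stopping rule of \cite{Schlather02} is our benchmark.

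\begin{lemma}\label{series}
For $n\geq1$,
\[
(1-1/d)^n\leq\sup_{\nu\in\A}\dist_{\mathrm K}(\Z_n,\Z)\leq\sup_{\nu\in\A}\dist_{\mathrm{TV}}(\Z_n,\Z)\leq d(1-1/d)^n .
\]
\end{lemma}

\begin{proof}
If $Z_n^j\neq Z^j$, then $T_i/T_{n+1}>U_i^j$ for all $i\leq n$. These ratios are the order statistics of $n$ independent uniform variables, so that event has probability $(1-\E U^j)^n=(1-1/d)^n$. For $\nu=\sum_j\delta_{\bm e_j}$, we have $\prob(Z_n^1=0)=(1-1/d)^n$, whereas $Z^1>0$ a.s.
\end{proof}

\section{Lower bounds}

Let $\nu_0=d\,\delta_{\bm1/d}$ and $\nu_1=\sum_j\delta_{\bm e_j}$ be the angular measures of complete dependence and of independence. For $q\in[0,1]$, put $\nu_q=(1-q)\nu_0+q\nu_1$. A subscript $q$ indicates that the angular measure is $\nu_q$. Thus
\[
\ell_q(\x)=(1-q)\max\x+q\|\x\|_1 .
\]

\begin{lemma}\label{change}
For every tilting sampler that stops a.s., and every measurable $h\geq0$,
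\[
\E_q[h(\widehat\Z)]\geq\E_0[(1-q)^Nh(\widehat\Z)].
\]
\end{lemma}

\begin{proof}
The law of each draw is linear in $\nu$. A draw under $\nu_q$ can therefore be made by flipping an independent coin, which selects $\nu_0$ with probability $1-q$ and $\nu_1$ otherwise. Couple the runs under $\nu_0$ and $\nu_q$ so that they agree as long as the coins select $\nu_0$. Given the run under $\nu_0$, the first $N$ coins all do so with probability $(1-q)^N$. In that case the two outputs coincide.
\end{proof}

\subsection{The case of a fixed budget}

\begin{theorem}\label{lowbudget}
For all $n\geq1$,
\[
\varepsilon_{\mathrm K}(n,d)\geq\frac1{41}\,\frac{d-1}{n+d}\,e^{-n/(d-1)} .
\]
If $\alpha>1$, there is $c>0$, depending only on $d$ and $\alpha$, such that
\[
\varepsilon_{\mathrm W}(n,d)\geq c\,n^{-2-1/\alpha}e^{-n/(d-1)},\qquad
\varepsilon_{[2]}(n,d)\geq c\,n^{-3-2/\alpha}e^{-n/(d-1)} .
\]
The same bounds hold for tilting samplers with budget $n$.
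\end{theorem}

\begin{proof}
Take $q=1/(n+1)$ and $t=1+(n+1)/(d-1)$. For bounded $h\geq0$, set
\[
\Delta(h)=(1-q)^n\,\E_0[h(\Z)]-\E_q[h(\Z)].
\]
By lemma \ref{change}, the same expression with $\widehat\Z$ in place of $\Z$ is nonpositive. Hence $|\E h(\widehat\Z)-\E h(\Z)|\geq\Delta(h)/2$ under at least one of $\nu_0$ and $\nu_q$.

For $\bm y\in[t,t+1]^d$, let $h_{\bm y}$ be the indicator of $[\bm0,\bm y^{-1/\alpha}]$. We have $(1-q)^n\geq e^{-1}$ and
\[
\ell_q(\bm y)\geq\max\bm y+q(d-1)t=\max\bm y+1+\frac{d-1}{n+1}.
\]
Since $1-e^{-s}\geq s/(1+s)$ for $s\geq0$, identity \eqref{ell} gives
\begin{equation}\label{gap}
\Delta(h_{\bm y})\geq e^{-\max\bm y-1}\,\frac{d-1}{n+d}.
\end{equation}
The first claim follows with $\bm y=t\bm1$, because $t+1\leq3+n/(d-1)$ and $2e^3<41$.

Now let $\Phi$ be the distribution function of a smooth density with compact support in $(0,1)$. Average $h_{\bm y}$ over independent variables $y^j-t$ with this law. This gives
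\[
h(\bm z)=\prod_{j=1}^d\Phi\big((z^j)^{-\alpha}-t\big),\qquad \Delta(h)\geq e^{-t-2}\,\frac{d-1}{n+d},
\]
by \eqref{gap}. The $j$-th factor varies only where $(z^j)^{-\alpha}\in[t,t+1]$, and $1\leq t\leq n+2$. So the first derivatives of $h$ are $O(n^{1+1/\alpha})$ and its second derivatives are $O(n^{2+2/\alpha})$, uniformly on $\R_+^d$. Normalizing $h$ yields the other two bounds.
\end{proof}

\begin{remark}
The degeneracy of $\nu_0$ and $\nu_1$ plays no role. The proof of lemma \ref{change} applies to any pair of angular measures, and $\ell$ is continuous in $\nu$ for weak convergence. Theorem \ref{lowbudget} therefore remains true on any convex subset of $\A$ whose closure contains $\nu_0$ and $\nu_1$. An example is the set of angular measures with a smooth positive density.
\end{remark}

\subsection{The case of exact samplers}

\begin{theorem}\label{lowexact}
Let $\xi$ be standard exponential. For every exact tilting sampler and every nondecreasing convex $f:\R_+\to\R_+$,
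\[
\E_0[f(N)]\geq\E\big[f\big(1+(d-1)\xi\big)\big].
\]
In particular $\E_0[N]\geq d$, and $\sum_{k\geq n}\prob_0(N>k)\geq(d-1)e^{-(n-1)/(d-1)}$ for $n\geq1$.
\end{theorem}

\begin{proof}
Under $\nu_q$ with $0<q<1$, we have $X^j=\min(\xi_0,\xi_j)$, where the $\xi_i$ are independent exponential variables, of rate $1-q$ for $i=0$ and of rate $q$ for $i\geq1$. Let $A\subset(0,\infty)$ be a bounded Borel set and $\widehat\X=\widehat\Z^{-\alpha}$. Apply lemma \ref{change} to the event $\widehat\X\in\{t\bm1:t\in A\}$. Exactness gives
\[
\int_A(1-q)e^{-t-q(d-1)t}\dif t\geq\E_0\big[(1-q)^N\ind_{\{\widehat X^1\in A\}}\big]\geq\int_Ae^{-t}\dif t-q\,\E_0\big[N\ind_{\{\widehat X^1\in A\}}\big].
\]
Rearranging, dividing by $q$ and letting $q\to0$, we get
\[
\E_0\big[N\ind_{\{\widehat X^1\in A\}}\big]\geq\int_A\big(1+(d-1)t\big)e^{-t}\dif t .
\]
Thus $\E_0[N\mid\widehat X^1]\geq1+(d-1)\widehat X^1$ a.s., and the conditional Jensen inequality concludes. The particular cases are $f(s)=s$ and $f(s)=(s-n)_+$.
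\end{proof}

\subsection{The case of large dimensions}

\begin{theorem}\label{cutoff}
If $d\to\infty$ and $n\leq d(\log d-5\log\log d)$, then $\varepsilon_{\mathrm{TV}}(n,d)\to1$. If $c>0$ and $n\geq d(\log d+c)$, then $\varepsilon_{\mathrm{TV}}(n,d)\leq e^{-c}$.
\end{theorem}

\begin{proof}
The second claim follows from lemma \ref{series}. For the first, let $d$ be large and set
\[
t=\log d-5\log\log d+3,\qquad k=\lceil4\log^2d\rceil,\qquad B=\lfloor d/k\rfloor,\qquad q=\frac1{(k-1)t}.
\]
Choose disjoint sets $I_1,\dots,I_B$ of $k$ coordinates each. For $s\in\{0,1\}^B$, define $\nu^s\in\A$ as follows. It gives mass $k(1-qs_b)$ to $k^{-1}\sum_{j\in I_b}\bm e_j$, mass $qs_b$ to each $\bm e_j$ with $j\in I_b$, and mass $1$ to each remaining $\bm e_j$. We draw $s$ uniformly at random. Put $p_*=1/(1+e)$ and $\Lambda=Be^{-t}/4$, so that $\Lambda$ is of order $\log^3d$. Define
\[
J(\bm z)=\{b:z^j\leq t^{-1/\alpha}\text{ for all }j\in I_b\},\qquad
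A_s=\Big\{\bm z:|J(\bm z)|\geq\Lambda,\ \sum_{b\in J(\bm z)}s_b\leq\Big(p_*+\frac1{12t}\Big)|J(\bm z)|\Big\}.
\]

1. Given $s$, let $\Z\sim\mathcal{MS}(\alpha,\nu^s)$. The events $\{b\in J(\Z)\}$ are then independent, with probabilities $e^{-t-s_b}$ by \eqref{ell}. After averaging over $s$, the variable $|J(\Z)|$ is binomial with mean at least $2\Lambda$. Given $J(\Z)$, the $s_b$ with $b\in J(\Z)$ are independent Bernoulli variables with mean $p_*$. Chebyshev's inequality gives
\[
\prob(\Z\notin A_s)\leq2/\Lambda+36t^2/\Lambda\longrightarrow0 .
\]

2. Consider a sampler with budget $n$. We may assume that it reads exactly $n$ marks. The number $n_b$ of marks supported in $I_b$ is binomial with mean $nk/d\leq k(t-3)$. By Bernstein's inequality,
\[
\prob\big(n_b>k(t-2)\big)\leq e^{-k/(2t-5)}\leq d^{-2}.
\]
The likelihood of the marks factorizes over $b$. Hence, given the marks and the auxiliary randomness, the $s_b$ are independent and $J(\widehat\Z)$ is fixed. If some $\bm e_j$ with $j\in I_b$ has been observed, then $s_b=1$. Otherwise the conditional odds of $s_b=1$ are $(1-q)^{n_b}$. When $n_b\leq k(t-2)$,
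\[
-\log(1-q)^{n_b}\leq\frac{k(t-2)}{(k-1)t-1}\leq1-\frac1t,
\]
where the last step uses $k\geq t$. The conditional mean of $s_b$ is then at least $1/(1+e^{1-1/t})\geq p_*+1/(6t)$. By Chebyshev's inequality again,
\[
\prob(\widehat\Z\in A_s)\leq1/d+36t^2/\Lambda\longrightarrow0 .
\]
These bounds do not depend on the sampler. For at least one $s$, the set $A_s$ therefore shows that $\dist_{\mathrm{TV}}(\widehat\Z,\Z)\geq1-o(1)$ under $\nu^s$.
\end{proof}

\section{An exact sampler and its cost}

We simulate $\X$, from which $\Z=\X^{-1/\alpha}$ follows. Values with at most one large coordinate are generated from the Poisson process. The other values are proposed and then submitted to an acceptance test. After a rejection the sampler does not restart. It draws from a part of the target law that has been set aside for this purpose.

To treat all distances at once, fix $\gamma\in[0,1)$ and set
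\[
\omega(\x)=1+\sum_{j=1}^d(x^j)^{-\gamma},\qquad\theta=3^{1/(d-1)}\leq\frac{d+1}{d-1}.
\]
A procedure may return the symbol $\dagger$ in place of a vector, and we put $\omega(\dagger)=1$. The procedures depend on neither $\nu$ nor $\gamma$. The letter $C$ denotes constants that depend only on $d$ and $\gamma$.

\subsection{Proposing large values}

The moment constraints allow us to split $\ell$ into a known part and the mean of a bounded nonnegative variable. The factor $d-1$ comes from this step.

\begin{lemma}\label{control}
For $\x\in(0,\infty)^d$ and $\uu\in\Sp$, set
\[
\lambda_j=\frac{(x^j)^{d-1}}{\sum_k(x^k)^{d-1}},\qquad a(\x)=\sum_j\lambda_jx^j,\qquad W_{\x}(\uu)=d\Big(\max_jx^ju^j-\sum_j\lambda_jx^ju^j\Big).
\]
Then $d^{-1}\max\x\leq a(\x)\leq\max\x$ and $0\leq W_{\x}\leq(d-1)a(\x)$. Moreover,
\[
\ell(\x)=a(\x)+\sigma(\x),\qquad\text{where }\sigma(\x)=\E[W_{\x}(\U)].
\]
\end{lemma}

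\begin{proof}
The $\lambda_j$ sum to $1$, and a largest coordinate has weight at least $1/d$. This gives the bounds on $a$ and $W_{\x}\geq0$. The formula for $\ell$ follows from \eqref{moment}. As $W_{\x}$ is convex, it remains to bound it at the vertices. The inequality $d\,vw^{d-1}\leq v^d+(d-1)w^d$ for $v,w\geq0$ gives
\[
W_{\x}(\bm e_j)=\frac{\sum_{k\neq j}d\,x^j(x^k)^{d-1}}{\sum_k(x^k)^{d-1}}\leq\frac{(d-1)\sum_k(x^k)^d}{\sum_k(x^k)^{d-1}}=(d-1)a(\x).\qedhere
\]
\end{proof}

Call a finite configuration $\phi$ \emph{extremal} if $\m(\phi)$ has finite coordinates and each point of $\phi$ attains at least one of the minima defining $\m(\phi)$. Restrict the measure $\frac1{k!}(\mathrm{d}t\otimes\nu)^{\otimes k}$ to extremal $k$-tuples, and let $M_k$ be its image under $\m$. Set $M=M_1+\dots+M_d$. The first point below is a form of the law of the extremal functions \cite{DE13}; we include its short proof.

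\begin{lemma}\label{measure}
The measure $M$ has the following properties.
\begin{enumerate}
\item The law of $\X$ is $e^{-\ell}\dif M$.
\item For every $\beta>0$ there is $C_\beta$, depending only on $\beta$, $d$ and $\gamma$, such that
\begin{equation}\label{shell}
\int_{\{i<a\leq i+1\}}\omega\,e^{-\beta\sigma}\dif M\leq C_\beta,\qquad i=0,1,2,\dots
\end{equation}
Furthermore $\int\omega\,e^{-a}\dif M\leq C$.
\item Let $K=d(2d^3)^d$, and let $w$ be a given measurable function with $0\leq w\leq e^{a/2}/K$. There is a procedure $\mathrm{Propose}(w)$ that reads at most $d$ marks, returns a vector according to the sub-probability measure $we^{-a}\dif M$, and otherwise returns $\dagger$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Almost surely, each minimum defining $\X$ is attained at exactly one point of $\eta$. These points form an extremal configuration $\phi$ of size at most $d$. It is the only extremal $\phi\subset\eta$ such that every other point $(t,\uu)$ of $\eta$ satisfies $t>\max_j\m^j(\phi)u^j$. The set $\{(t,\uu):t\leq\max_jx^ju^j\}$ has intensity $\ell(\x)$. Summing over the subsets of $\eta$ of size at most $d$ and applying the multivariate Mecke equation \cite[Theorem 4.4]{LP17} gives the claim.

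2. For $t\geq0$ and $s\geq1$, let $D=\{\x:\max\x>t,\ \ell(\x)\leq t+s\}$. Scaling the times shows that $M_k(sA)=s^kM_k(A)$ for every Borel set $A$. Since $\omega(s\x)\leq\omega(\x)$ and $\ell\leq t/s+1$ on $D/s$, the first point yields
\[
\int_D\omega\dif M\leq s^d\int_{D/s}\omega\dif M\leq s^de^{t/s+1}\sum_{j=1}^d\E\big[\omega(\X)\ind_{\{X^j>t/s\}}\big].
\]
Conditioning on $X^j>t/s$ amounts to deleting the points of $\eta$ in a fixed set, which can only decrease $\omega(\X)$. Each expectation is therefore at most $e^{-t/s}\E[\omega(\X)]$, and $\E[\omega(\X)]=1+d\,\Gamma(1-\gamma)$. Hence $\int_D\omega\dif M\leq Cs^d$, uniformly in $t$.

By lemma \ref{control}, the set $\{i<a\leq i+1,\ \sigma\leq s\}$ is contained in $\{\max\x>i,\ \ell\leq i+s+1\}$. The left-hand side of \eqref{shell} is thus at most $C\sum_{s\geq1}(s+1)^de^{-\beta(s-1)}$. Finally, $\sigma\leq(d-1)a$ implies $e^{-a}\leq e^{-a/2}e^{-\sigma/(2d)}$, and summing \eqref{shell} over $i$ with weights $e^{-i/2}$ gives the last bound.

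3. Choose $k$ uniformly in $\{1,\dots,d\}$. Draw independent exponential times $t_1,\dots,t_k$ with mean $2d^2$ and attach a mark to each. If the resulting configuration $\phi$ is extremal, return $\x=\m(\phi)$ with probability
\[
\frac{d(2d^3)^k}{k!}\,w(\x)\exp\Big(-a(\x)+\frac{t_1+\dots+t_k}{2d^2}\Big).
\]
In all other cases return $\dagger$. Extremality gives $t_i\leq\max\x\leq d\,a(\x)$, so the displayed number is at most $Kw(\x)e^{-a(\x)/2}\leq1$. Multiplying it by the law of $(k,\phi)$ gives $we^{-a}\frac1{k!}(\mathrm{d}t\otimes\nu)^{\otimes k}$, as required.
\end{proof}

\subsection{The acceptance test}

To turn $e^{-a}\dif M$ into the law of $\X$, we must accept $\x$ with the unknown probability $e^{-\sigma(\x)}$.

\begin{lemma}\label{test}
There is a procedure $\mathrm{Test}(\x)$ that accepts with probability $e^{-\sigma(\x)}$. If $N'$ is the number of marks it reads, then for some $\beta>0$ depending only on $d$, and for both $z=2^{1/(d-1)}$ and $z=\theta$,
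\begin{align}
\E[z^{N'}]&\leq C\,z^{(d-1)a(\x)}e^{-\beta\sigma(\x)},\label{test1}\\
\E[z^{N'}\ind_{\{\mathrm{reject}\}}]&\leq\frac{C}{1+a(\x)}\,z^{(d-1)a(\x)}e^{-\beta\sigma(\x)}.\label{test2}
\end{align}
\end{lemma}

\begin{proof}
Write $a$ and $\sigma$ for $a(\x)$ and $\sigma(\x)$, and let $b=\lceil(d-1)a/2\rceil$. To \emph{flip a coin}, read a mark $\U$ and output $1$ with probability $W_{\x}(\U)/(2b)$, and $0$ otherwise. This is possible by lemma \ref{control}. The coin shows $1$ with probability $q=\sigma/(2b)$. Put $y=1-q$.

1. Let $P$ be a Poisson variable with mean $2$. Set $c_0=e^{-2}$ and $c_k=\E[(P-k-1)_+]$ for $k\geq1$. Equivalently, $c_k=\E[(k+1-P)_+]-(k-1)_+$ for all $k\geq0$, whence
\[
F(v):=\sum_{k\geq0}c_kv^k=\frac{e^{2(v-1)}-v^2}{(1-v)^2}.
\]
This function is entire. As $2\geq c_1\geq c_2\geq\cdots$, there is a random integer $J\geq0$ with $\prob(J\geq k)=c_k/2$ for $k\geq1$, and $\E[3^J]<\infty$.

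A \emph{round} starts with two flips.
\begin{itemize}
\item[-] If both show $0$, the round is passed.
\item[-] If both show $1$, it is passed with probability $e^{-2}$ and failed otherwise.
\item[-] If they differ, draw $J$ and make up to $J$ further flips. The round is passed as soon as one of them shows $1$, and failed if none does.
\end{itemize}
If $R$ is the number of flips in the round, then for $z\geq1$,
\begin{equation}\label{round}
\E[z^R\ind_{\{\mathrm{pass}\}}]=z^2\Big(y^2+q^2c_0+\sum_{k\geq1}2qy\,\frac{c_k}2\,y^{k-1}qz^k\Big)=z^2\big(y^2+q^2F(zy)\big).
\end{equation}
At $z=1$ this equals $e^{-2q}$. The test plays independent rounds, rejects at the first failure, and accepts after $b$ passes. It therefore accepts with probability $e^{-2bq}=e^{-\sigma}$.

2. The function $F$ is increasing and convex on $[0,3]$, with
\[
F(0)\leq\tfrac12,\qquad F(1)=1,\qquad F(2)=e^2-4\leq4,\qquad F(3)=\tfrac14(e^4-9)\leq12 .
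\]
On that interval it is thus bounded by the maximum of $(1+v)/2$, $3v-2$ and $8v-12$. For these three affine functions $A$, the maxima of $(3-v)A(v)-v$ are $3/2$, $7/3$ and $73/32$. Hence $(3-v)F(v)\leq v+7/3$ on $[0,3]$. Taking $v=3y$ gives $qF(3y)\leq y+7/9$. For $1<z\leq3$, identity \eqref{round} now yields
\[
\E[z^R\ind_{\{\mathrm{pass}\}}]\leq z^2(1-2q/9).
\]
A failure requires a $1$ among the first two flips, so $\E[z^R\ind_{\{\mathrm{fail}\}}]\leq18q\,\E[3^J]\leq Cq$.

3. Let $z$ be one of the two values in the statement. Set $\beta=\frac1{18(d-1)}$ and $r=z^2e^{-4\beta q}$. Then $\E[z^R\ind_{\{\mathrm{pass}\}}]\leq r$. Also $r\geq z$, because $4\beta\leq\log z$. Finally,
\[
r^b=z^{2b}e^{-2\beta\sigma}\leq9z^{(d-1)a}e^{-2\beta\sigma}.
\]
By independence of the rounds,
\[
\E[z^{N'}\ind_{\{\mathrm{accept}\}}]\leq r^b,\qquad\E[z^{N'}\ind_{\{\mathrm{reject}\}}]\leq Cq\sum_{i=0}^{b-1}r^i\leq\frac{Cq\,r^b}{z-1}.
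\]
Since $2b\geq\max(2,a)$, we have $q\leq2\sigma/(1+a)$. As $\sigma e^{-\beta\sigma}\leq1/\beta$, both bounds follow.
\end{proof}

\subsection{Values with at most one large coordinate}

Once $d-1$ coordinates are known, the moment constraints let us finish without waiting for a mark that charges the last one.

\begin{lemma}\label{bulk}
Let $L\geq1$. Set $\X_L=\X$ if $\smax\X\leq L$, and $\X_L=\dagger$ otherwise. There is a procedure $\mathrm{Bulk}(L)$ that generates $\eta_L$ and returns $\Y$ such that $(\eta_L,\Y)$ has the law of $(\eta_L,\X_L)$. The number $N''$ of marks it reads satisfies
\[
\E\big[\omega(\Y)\theta^{N''}\big]\leq Ce^{8d^2L}.
\]
\end{lemma}

\begin{proof}
Put $H=4dL$, generate $\eta_H$, and let $\bm y=\m(\eta_H)$. All ratios $t/u^j$ of later points exceed $H$. Thus $y^j\leq H$ if and only if $X^j\leq H$, and in that case $y^j=X^j$. If $\smax\bm y>L$, return $\dagger$. If $\smax\bm y\leq L$ and $\max\bm y\leq H$, return $\bm y$. In both cases the result equals $\X_L$.

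Otherwise, exactly one of the events
\[
E_j=\{X^j>H,\ X^k\leq L\text{ for all }k\neq j\}
\]
occurs. Write $X^j=\min(\m^j(\eta_L),V_j)$ with $V_j=\m^j(\eta\setminus\eta_L)$. The variable $V_j$ is independent of $\eta_L$, and $\prob(V_j>s)=\exp(-\int(su^j-L)_+\dif\nu(\uu))$. By \eqref{moment}, its hazard rate is
\[
\int u^j\ind_{\{su^j>L\}}\dif\nu(\uu)=\E\big[1-dU^j\ind_{\{sU^j\leq L\}}\big].
\]
The event $E_j$ is the intersection of $\{V_j>H\}$ with an event determined by $\eta_L$. On $E_j$, we have $X^k=\m^k(\eta_L)$ for $k\neq j$. We therefore obtain the required joint law by keeping these coordinates and replacing $V_j$ with an independent copy conditioned to exceed $H$.

That copy is generated by thinning. Go through the points $s$ of an auxiliary Poisson process of rate $1$ on $(H,\infty)$. At each of them read a new mark $\U$, and stop with probability $1-dU^j\ind_{\{sU^j\leq L\}}$. This probability lies in $[3/4,1]$. The point at which we stop has the required hazard rate.

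Given $\eta_H$, the number $Q$ of additional marks is dominated by a geometric variable with success probability $3/4$, so $\E[\theta^Q\mid\eta_H]\leq9$. Given $T_1$, the size of $\eta_H$ is dominated by $1$ plus a Poisson variable with mean $dH$. Finally $\omega(\Y)\leq1+dT_1^{-\gamma}$, which is integrable. The expectation to be bounded is thus at most $Ce^{(\theta-1)dH}\leq Ce^{8d^2L}$.
\end{proof}

\subsection{Assembling the sampler}

Let $\delta=1/(6d^2)$, and fix an integer $\kappa$ such that $d^2(1-d^{-2})^\kappa\leq\frac12e^{-8d^2}$. A block of $\kappa$ marks is \emph{good} if, for all indices $j$ but at most one, some mark of the block has $U^j\geq\delta$. Let $p$ be the probability of this event; it depends on $\nu$. For $j\neq k$, we have $U^j+U^k\leq1$, so
\[
\frac2d=\E[U^j+U^k]\leq2\delta+\prob\big(\max(U^j,U^k)\geq\delta\big).
\]
Hence $1-p\leq d^2(1-2/d+2\delta)^\kappa$. Since $\theta(1-2/d+2\delta)\leq1-\frac2{d(d-1)}+6\delta\leq1-d^{-2}$, we get
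\begin{equation}\label{good}
(1-p)\,\theta^\kappa e^{8d^2}\leq\tfrac12 .
\end{equation}
The part of the law that we set aside corresponds to the event
\[
G=\{T_\kappa\leq1\}\cap\{(\U_1,\dots,\U_\kappa)\text{ is good}\}.
\]
It is determined by $\eta_1$ and implies $\smax\X\leq6d^2$. Its probability is $\varrho p$, where $\varrho=\prob(T_\kappa\leq1)$ depends only on $d$.

Choose $L_0\geq6d^2$ so large that $(ds-L_0)_+\leq\varrho e^{s/2}/K$ for all $s\geq0$. For integers $i,g\geq1$, set $L_i=L_0+i$ and
\[
w_g(\x)=\frac1\varrho\sum_{i=1}^g\ind_{\{\smax\x>L_i\}} .
\]
Then $w_g\leq\varrho^{-1}(da-L_0)_+\leq e^{a/2}/K$, so $\mathrm{Propose}(w_g)$ is defined. The sampler has four steps, each using fresh marks and fresh auxiliary randomness.

\begin{description}
\item[Step 1.] Read blocks of $\kappa$ marks until one is good. Let $g$ be the number of blocks read, and discard them.
\item[Step 2.] Run $\mathrm{Bulk}(L_g)$, with result $\Y_2$. If $G$ does not occur in this run and $\Y_2\neq\dagger$, return $\Y_2$.
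\item[Step 3.] If $G$ occurred in step 2, run $\mathrm{Propose}(w_g)$, with result $\Y_3$; otherwise set $\Y_3=\dagger$. If $\Y_3\neq\dagger$, run $\mathrm{Test}(\Y_3)$ and return $\Y_3$ if it is accepted.
\item[Step 4.] If nothing has been returned, run $\mathrm{Bulk}(L_0)$ conditionally on $G$ and return its result $\Y_4$. To do so, draw the times conditionally on $T_\kappa\leq1$, read blocks until one is good, and use that block as the first $\kappa$ marks.
\end{description}
The purpose of step 1 is to cancel the unknown factor $p$ in the probability of $G$.

\begin{theorem}\label{sampler}
For every $\nu\in\A$, the vector returned has the law of $\X$. Raising it to the power $-1/\alpha$ thus defines an exact sampler. There is a constant $C_d$, depending only on $d$, such that
\[
\sup_{\nu\in\A}\prob(N>n)\leq C_d\,e^{-n/(d-1)},\qquad n\geq0 .
\]
\end{theorem}

By theorem \ref{lowexact}, no exact sampler satisfies this bound with $o(1)$ in place of $C_d$.

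\begin{proof}
1. Each step ends a.s. Let $A$ be a Borel set. By lemma \ref{bulk}, step 2 returns a point of $A$ with probability
\[
\sum_{i\geq1}\prob(g=i)\,\prob(\X\in A,\ \smax\X\leq L_i,\ G^c).
\]
By lemmas \ref{control}, \ref{measure} and \ref{test}, step 3 does so with probability
\[
\varrho p\,\E\Big[\int_Aw_ge^{-a}e^{-\sigma}\dif M\Big]=\sum_{i\geq1}p\,\prob(g\geq i)\,\prob(\X\in A,\ \smax\X>L_i).
\]
Now $p\,\prob(g\geq i)=\prob(g=i)$ and $\{\smax\X>L_i\}\subset G^c$. The two contributions therefore add up to $\prob(\X\in A,\ G^c)$. In particular, step 4 is reached with probability $\prob(G)$. Since $\X_{L_0}=\X$ on $G$, it returns a point of $A$ with conditional probability $\prob(\X\in A\mid G)$. This proves exactness.

2. Give each step its own independent supply of marks, and define step 4 even when it is not reached. This does not change the law of the run. Let $N_2$ and $N_4$ be the numbers of marks of steps 2 and 4. Let $N'$ be that of the test, with $N'=0$ if there is no test. Set
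\[
\overline N=\kappa g+N_2+d+N_4,\qquad\Omega=\omega(\Y_2)\,\omega(\Y_4).
\]
Then $N\leq\overline N+N'$. By lemma \ref{bulk} and \eqref{good},
\[
\E\big[g\,\omega(\Y_2)\theta^{\kappa g+N_2}\big]\leq C\sum_{i\geq1}i(1-p)^{i-1}\big(\theta^\kappa e^{8d^2}\big)^i\leq C .
\]
In step 4, the number of discarded blocks is independent of the rest of that step, and $\prob(G)\geq\varrho/2$. The same two results then give $\E[\omega(\Y_4)\theta^{N_4}]\leq C$. By independence,
\begin{equation}\label{overhead}
\E\big[g\,\Omega\,\theta^{\overline N}\big]\leq C .
\end{equation}

3. Let $\mathcal F$ be the $\sigma$-field generated by steps 1, 2 and 4, and put $\tau=n/(d-1)$. Given $\mathcal F$, the law of $\Y_3$ away from $\dagger$ is
\begin{equation}\label{proplaw}
\ind_Gw_ge^{-a}\dif M\leq\varrho^{-1}g\,e^{-a}\dif M .
\end{equation}
Thus $\E[\omega(\Y_3)\mid\mathcal F]\leq Cg$ by lemma \ref{measure}. With \eqref{overhead} and Markov's inequality, we obtain
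\begin{equation}\label{bad1}
\E\big[\Omega\,\omega(\Y_3)\ind_{\{\overline N>n\}}\big]\leq C\,3^{-\tau}.
\end{equation}
For both values of $z$ in lemma \ref{test}, we have $\ind_{\{N>n\}}\leq\theta^{\overline N}z^{N'-n}$. Hence \eqref{test1} gives
\begin{align}
e^{-a(\x)}\,\prob(N>n\mid\mathcal F,\Y_3=\x)
&\leq C\theta^{\overline N}e^{-\beta\sigma(\x)}e^{-a(\x)}\min\big(2^{a(\x)-\tau},3^{a(\x)-\tau}\big)\notag\\
&\leq C\theta^{\overline N}e^{-\beta\sigma(\x)}e^{-\tau}e^{-|a(\x)-\tau|/11},\label{local}
\end{align}
because $\log(3/e)$ and $\log(e/2)$ both exceed $1/11$. We integrate using \eqref{proplaw}, \eqref{overhead} and \eqref{shell}:
\[
\prob(N>n,\ \Y_3\neq\dagger)\leq Ce^{-\tau}\sum_{i\geq0}e^{-|i-\tau|/11}\leq Ce^{-\tau}.
\]
If $\Y_3=\dagger$, then $N\leq\overline N$ and \eqref{bad1} applies. Taking $\gamma=0$ completes the proof.
\end{proof}

\section{Applications}

\subsection{The optimal rate for a fixed budget}

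Stopping the sampler after $n$ marks already gives the error $C_de^{-n/(d-1)}$ in total variation. A further factor $1/n$ is gained by accepting a proposal whose test is interrupted.

\begin{theorem}\label{main}
Let $d\geq2$ and $n\geq1$.
\begin{itemize}
\item[-] There is a constant $C_d$, depending only on $d$, such that for every $\alpha>0$,
\[
\frac1{41}\,\frac{d-1}{n+d}\,e^{-n/(d-1)}\leq\varepsilon_{\mathrm K}(n,d)\leq\varepsilon_{\mathrm{TV}}(n,d)\leq\frac{C_d}n\,e^{-n/(d-1)} .
\]
\item[-] If $\alpha>1$, there are positive constants $c$ and $C$, depending only on $d$ and $\alpha$, such that
\[
\frac c{n^{3+2/\alpha}}\,e^{-n/(d-1)}\leq\varepsilon_{[2]}(n,d)\leq\varepsilon_{\mathrm W}(n,d)\leq\frac Cn\,e^{-n/(d-1)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are those of theorem \ref{lowbudget}. We keep the notations of the previous proof and write $\X$ for the vector returned by the four steps. Define $\widehat\X$ by running the same steps, but stopping if they ask for an $(n+1)$-th mark. In that case, set $\widehat\X=\Y_3$ if the test is in progress, and $\widehat\X=\bm1$ otherwise. Then $\widehat\Z=\widehat\X^{-1/\alpha}$ defines a sampler with budget $n$.

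If $N\leq n$, then $\widehat\X=\X$. If $\overline N\leq n<N$, then a test is started without exceeding the budget. If that test eventually accepts, it is the one interrupted, and $\widehat\X=\Y_3=\X$. Therefore
\[
\{\widehat\X\neq\X\}\subset\{\overline N>n\}\cup\{N>n,\text{ a test is run and rejects}\}.
\]
Call the last event $\mathcal R$. Using \eqref{test2} in place of \eqref{test1}, we see that \eqref{local} holds for $\mathcal R$ with an additional factor $1/(1+a(\x))$. By \eqref{proplaw}, \eqref{overhead} and \eqref{shell},
\[
\E\big[\Omega\,\omega(\Y_3)\ind_{\mathcal R}\big]\leq Ce^{-\tau}\sum_{i\geq0}\frac{e^{-|i-\tau|/11}}{1+i}\leq\frac{Ce^{-\tau}}{1+\tau},
\]
where we used $1+\tau\leq(1+i)(1+|i-\tau|)$. Both $\omega(\X)$ and $\omega(\widehat\X)$ are at most $(d+1)\Omega\,\omega(\Y_3)$. Adding \eqref{bad1}, we find
\[
\E\big[\big(\omega(\X)+\omega(\widehat\X)\big)\ind_{\{\widehat\X\neq\X\}}\big]\leq\frac Cn\,e^{-n/(d-1)} .
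\]
For $\gamma=0$, the left-hand side dominates $\prob(\widehat\Z\neq\Z)$, hence the total variation distance. For $\alpha>1$ and $\gamma=1/\alpha$, it dominates $\E\|\widehat\Z-\Z\|_1$, hence the Wasserstein distance.
\end{proof}

\subsection{Optimality of the known exact algorithms}

We use the following result of Dombry, Engelke and Oesting \cite[Section 3 and Proposition 4]{DEO16}, stated in our terms. Their spectral algorithm is an exact sampler with $\E[N]=d\,\E[\max\X]$. Their extremal functions algorithm is an exact tilting sampler with $\E[N]=d$ for every $\nu$. The latter draws the vectors $\uu/u^j$ under the laws $u^j\dif\nu(\uu)$.

\begin{corollary}
Measure the cost of an algorithm by $\sup_{\nu\in\A}\E[N]$.
\begin{itemize}
\item[-] For every $d\geq2$, the smallest cost of an exact tilting sampler is $d$. It is attained by the extremal functions algorithm.
\item[-] As $d\to\infty$, the infimum of the costs of exact samplers without tilting is $(1+o(1))\,d\log d$. The spectral algorithm attains it to first order.
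\end{itemize}
\end{corollary}

\begin{proof}
The first point follows from theorem \ref{lowexact}. For the second,
\[
\E[\max\X]\leq\int_0^\infty\min(1,de^{-t})\dif t=1+\log d,
\]
which bounds the cost of the spectral algorithm. Conversely, stopping an exact sampler after $n$ marks shows that $\sup_\nu\prob(N>n)\geq\varepsilon_{\mathrm{TV}}(n,d)$. Its cost is thus at least $n\,\varepsilon_{\mathrm{TV}}(n,d)$. Take $n=\lfloor d(\log d-5\log\log d)\rfloor$ and apply theorem \ref{cutoff}.
\end{proof}

\begin{remark}
Three limitations remain. The constant $C_d$ given by our construction is very large, so the sampler establishes the optimal rate but is not meant for practical use. In the Wasserstein distances, we have determined the exponential rate but not the power of $n$. Finally, we have only treated angular measures on the simplex. For other reference norms the total mass generally varies with the model, and we do not know the optimal exponent.
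\end{remark}

\end{document}
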